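\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\begin{document}

\title{The law of one ratio of order statistics determines\\
neither the Pareto distribution nor its tail index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $1\le i<j\le n$ and $\alpha>0$. For independent Pareto observations with parameter $\alpha$, the ratio $X_{(j,n)}/X_{(i,n)}$ has an explicit law, from which Jordanova and Stehl\'ik obtained unbiased estimators of $1/\alpha$. We show that, for every choice of $i,j,n$, exactly the same law arises from non-Pareto parents. Such a parent can have a regularly varying tail of index $-\beta$ if and only if $\beta\ge\alpha$. It can also be chosen bounded above, or else bounded away from zero. The last fact extends Rossberg's example for $n=2$ to all ranks and sample sizes. More precisely, the possible pairs $(\beta,\gamma)$ of upper and lower tail exponents are those with $\min\{(n-j+1)\beta,\,i\gamma\}=(n-j+1)\alpha$. Hence, for fixed $i,j,n$, no number of independent copies of the ratio identifies the tail index. For $n\ge3$, the laws of two suitably chosen ratios do characterize the Pareto distribution.
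\end{abstract}

\section{HISTORY OF THE PROBLEM}

Let $X_{(1,n)}\le\dots\le X_{(n,n)}$ be the order statistics of $n$ independent copies of a positive random variable (r.v.) $X$. Write $X\in Par(\alpha,\delta)$ if $P(X>x)=(\delta/x)^\alpha$ for $x\ge\delta$. For $1\le i<j\le n$ put
\[
a=n-j+1,\qquad d=j-i,\qquad b=n-i=a+d-1 .
\]
Theorem 3 of Jordanova and Stehl\'ik (2019) \cite{JS} states that, in the Pareto case, $\alpha\log(X_{(j,n)}/X_{(i,n)})$ has the density
\begin{equation}\label{g}
g(x)=\frac{b!}{(d-1)!\,(a-1)!}\,(1-e^{-x})^{d-1}e^{-ax},\qquad x>0 .
\end{equation}
Its Laplace transform is $\prod_{m=a}^b m/(m+\xi)$. They deduce the exact law, the unbiasedness for $1/\alpha$ and the variance of
\[
Q_{k,s}=\frac{\log (X_{(ks,n)}/X_{(k,n)})}{H_{ks-1}-H_{k-1}},
\qquad n=(s+1)k-1,\quad k\ge1,\ s\ge2,
\]
where $H_m$ is the $m$-th harmonic number. They also suggest carrying the approach over to other regularly varying tails, especially for small samples. This raises two questions. For which parents does (\ref{g}) remain true? When it does, must $\alpha$ be the tail index?

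The closest earlier result is due to Rossberg (1972) \cite{Ro}. For $n=2$, condition (\ref{g}) says that the characteristic function of $\alpha\log X$ has squared modulus $1/(1+t^2)$. Rossberg found non-exponential lifetime distributions with this property, for instance the one with survival function $e^{-x}[1+\pi^{-2}(1-\cos2\pi x)]$. Its tail has the same exponential rate as the standard exponential law. His example is the standard evidence in auction theory that a spacing need not identify its parent; see Athey and Haile (2002) \cite{AH}, Cho, Luo and Xiao (2024) \cite{CLX}, and Luo (2026) \cite{Luo}. For $n\ge3$ the condition has degree $n$ in the parent distribution, and it is no longer a condition on the modulus of one characteristic function. If $i=a$, the reciprocal of a Pareto r.v. is a trivial example. We know of no earlier construction for general ranks.

A different problem, in which the spacing is required to have the law of an order statistic of \emph{the same unknown parent}, was studied by Puri and Rubin (1970) \cite{PR}, Rossberg \cite{Ro}, Gather (1988) \cite{Ga}, Riedel and Rossberg (1994) \cite{RR}, and Rossberg, Riedel and Ramachandran (1997) \cite{RRR}. Those papers prove characterizations. Here the law of the spacing is prescribed, and we show that uniqueness fails for all $i,j,n$.

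Section 2 contains two constructions. In each of them one tail is prescribed, subject to smoothness and decay conditions, and the other side of the distribution is found by a fixed point argument. Section 3 determines all tail exponents compatible with (\ref{g}), derives a lower bound for estimation, and shows that two ratios can restore uniqueness. Changing a distant tail obviously changes the law of the ratio only a little. In our examples it does not change at all.

From now on $F$ is the cumulative distribution function (c.d.f.) of $Y=\alpha\log X$, $\bar F=1-F$, and $f$ is the density of $F$. We call $F$ a \emph{solution} if $Y_{(j,n)}-Y_{(i,n)}$ has the density (\ref{g}).

We write $D$ for differentiation. The space $C^k_\kappa$ consists of the $C^k$ functions with finite norm $\max_{l\le k}\sup_x e^{\kappa x}|h^{(l)}(x)|$. The domain is $[0,\infty)$ unless another one is shown, and for $\kappa=0$ we write $C^k_b$. Constants $C$ do not depend on the small parameter $\eps$, while constants $C_\eps$ may. A map on a ball of a Banach space, with radius independent of $\eps$, is called $\cO(\eta)$ if \emph{both its norm and its Lipschitz constant} are at most $C\eta$.

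\section{GENERAL RESULTS}

Both constructions lead to a singularly perturbed linear equation, whose symbol is close to $e_m(\xi)=\sum_{r=0}^m\xi^r/r!$. We invert it with the help of the following classical fact \cite{Sch}; see also \cite{Co}.

\medskip
{\bf Schur's theorem.} For every $m\ge1$ the polynomial $e_m$ is irreducible over $\mathbb Q$.

\medskip
{\bf Lemma 1.} Let $k\ge1$, and assume one of the following:
\begin{description}
\item[a)] $\cX=C^k_b$ and $V=\theta D$, where $\theta\in C_b^\infty$, $\theta(0)=0$ and $\theta>0$ on $(0,\infty)$;
\item[b)] $\cX=C^k_\kappa(\mathbb R)$ and $V=-D$.
\end{description}
Let $P_\eps$ be real polynomials of degree $m\ge0$ whose coefficients tend to those of $e_m$ as $\eps\downarrow0$. For small $\eps$ there is a linear operator $\cJ_\eps$ on $\cX$, given by a formula independent of $k$, such that
\[
P_\eps(\eps V)\cJ_\eps h=h,\qquad
\|(\eps V)^r\cJ_\eps h\|_\cX\le C\|h\|_\cX\quad(0\le r\le m).
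\]

{\bf Proof:} The case $m=0$ is trivial, so let $m\ge1$. If $e_m$ had a root $\zeta$ on the imaginary axis, then $-\zeta=\bar\zeta$ would be a root too. The irreducible polynomials $e_m(\xi)$ and $e_m(-\xi)$ would then be proportional, which their first two coefficients exclude. So for small $\eps$ the roots of $P_\eps$ lie in a fixed compact set disjoint from the imaginary axis.

Let $\psi_t$, $t\in\mathbb R$, be the flow of $V$. Then $\|h\circ\psi_t\|_\cX\le Ce^{C|t|}\|h\|_\cX$. This is clear in case b). In case a) it follows from Gronwall's inequality applied successively to $\psi_t',\dots,\psi_t^{(k)}$. For a root $\zeta$ of $P_\eps$ define, pointwise,
\[
J_\zeta h=\int_0^\infty e^{-\zeta t}\,h\circ\psi_{\eps t}\,dt\quad(\operatorname{Re}\zeta>0),\qquad
J_\zeta h=-\int_{-\infty}^0 e^{-\zeta t}\,h\circ\psi_{\eps t}\,dt\quad(\operatorname{Re}\zeta<0).
\]
For small $\eps$ these operators are uniformly bounded, and they commute. Integration by parts gives $\eps VJ_\zeta=\zeta J_\zeta-1$. Write $P_\eps(\xi)=c_\eps\prod_{l=1}^m(\zeta_l-\xi)$ and put $\cJ_\eps=c_\eps^{-1}\prod_l J_{\zeta_l}$. This operator is real and is a right inverse of $P_\eps(\eps V)$. The bounds follow from
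\[
(\eps V)^r\cJ_\eps=c_\eps^{-1}\prod_{l\le r}(\zeta_lJ_{\zeta_l}-1)\prod_{l>r}J_{\zeta_l}.
\]
\hfill Q.E.D.

\medskip
In the first construction the upper tail is lighter than $e^{-t}$. A lower tail of small mass supplies the large spacings that it fails to produce.

\medskip
{\bf Theorem 1.} Let $1\le i<j\le n$. Let $T\ge0$ be a nonincreasing $C^\infty$ function near $+\infty$, with $T^{(k)}(t)=O(t^{-2}e^{-t})$ for every $k\ge0$. The case $T\equiv0$ is allowed. There are an absolutely continuous solution $F$ and a constant $c>0$ such that
\[
\bar F(t)=cT(t)\ \text{ for all large }t,\qquad F(u)\asymp e^{au/i}\ \text{ as }u\to-\infty .
\]
It can be chosen arbitrarily close in total variation to the standard exponential law.

\medskip
{\bf Proof:} \emph{Step 1. The linear operator.} For $x\ge0$ put
\[
\Phi(x)=\frac1d\sum_{m=a}^be^{-mx},\qquad \pi_0=-\Phi',\qquad \theta=1-\Phi^{1/i}.
\]
The functions $e^{ax}\Phi$, $e^{ax}\pi_0$, $e^{ax/i}\theta'$ and their reciprocals belong to $C_b^\infty$. Let $\cX=C^d_b$. Let $\cY$ consist of those $y\in\cX\cap C^{2d-1}(0,\infty)$ for which $(\eps\theta)^ry^{(r)}$ extends to an element of $\cX$ for each $r<d$. It is a Banach space with the norm
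\[
\|y\|_\cY=\sum_{r=0}^{d-1}\|(\eps\theta)^ry^{(r)}\|_\cX ,
\]
and Leibniz's rule gives $\|y_1y_2\|_\cY\le C\|y_1\|_\cY\|y_2\|_\cY$. Define
\[
\cL=\sum_{r=0}^{d-1}\frac{(\eps\theta)^r}{r!}D^r:\ \cY\to\cX .
\]
For $V=\theta D$, induction on $r$ shows that
\[
(\eps V)^r=(\eps\theta)^rD^r+\sum_{1\le l<r}\eps^{r-l}c_{rl}\,(\eps\theta)^lD^l,
\]
with functions $c_{rl}\in C_b^\infty$ independent of $\eps$. Apply Lemma 1 a) with $P_\eps=e_{d-1}$. It follows that $\cJ_\eps:\cX\to\cY$ is uniformly bounded and that $\|\cL\cJ_\eps-1\|\le C\eps$ on $\cX$. Hence $\cL$ has a uniformly bounded right inverse $\cL^{-1}:\cX\to\cY$.

\smallskip
\emph{Step 2. The candidates.} Put
\[
\lambda=1+\binom ni\frac{\eps^i}{d}.
\]
Let $L\ge1/\eps$ be large; it is fixed in Step 4. Take a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Choose $c\in(0,1]$ with $cT(t)\le e^{-\lambda t}$ on $[L,L+1]$, and set
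\[
S(t)=\chi(t-L)e^{-\lambda t}+(1-\chi(t-L))\,cT(t),\qquad t\ge0 .
\]
Then $S$ is a survival function. For each $k$ we have $|S^{(k)}(t)|\le C_\eps(1+t)^{-2}e^{-t}$, uniformly in $L$.

For $y$ in a ball of $\cY$ with centre $1$ and small fixed radius, define a c.d.f. by
\begin{equation}\label{ansatz1}
F(-x)^i=\eps^i\int_x^\infty\pi_0y,\qquad \bar F(x)=\bar F(0)S(x),\qquad x\ge0 .
\end{equation}
Put $My=\Phi^{-1}\int_x^\infty\pi_0y$. We have $M1=1$, $\sup|My|\le\sup|y|$ and $(My)'=(\pi_0/\Phi)(My-y)$. Therefore $M$ is uniformly bounded on $\cY$. By the binomial series, $h=y\,(My)^{1/i-1}$ is $\cO(1)$ in $\cY$. From (\ref{ansatz1}),
\begin{equation}\label{Delta}
f(-x)=\eps\theta'h,\qquad
\Delta(x):=F(0)-F(-x)=\eps\theta\tilde h,\qquad
\tilde h:=\frac1\theta\int_0^x\theta'h .
\end{equation}
The map $h\mapsto\tilde h$ is bounded on $\cX$. Near zero this is seen from $\tilde h(x)=\frac{x}{\theta(x)}\int_0^1(\theta'h)(tx)\,dt$. Thus $\tilde h=\cO(1)$ in $\cX$, and $\tilde h=1$ when $y=1$.

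\smallskip
\emph{Step 3. The equation.} Let $\pi=(F^i)'$, so that $\pi(-x)=\eps^i\pi_0(x)y(x)$ for $x>0$. The density of the spacing is
\[
p(x)=K\int_{\mathbb R}\pi(u)\,\ell_u(u+x)\,du,\qquad K=\frac{n!}{i!\,(d-1)!\,(a-1)!},
\]
where
\[
\ell_u(t)=1_{\{t>u\}}\,(F(t)-F(u))^{d-1}\,\bar F(t)^{a-1}f(t).
\]
We apply to $p$, in the sense of distributions on $\mathbb R$, the operator
\[
\cD=\prod_{m=a}^b\Big(1+\frac{D}{m\lambda}\Big)=\sum_{q=0}^d\sigma_qD^q,
\qquad \sigma_d=\frac{(a-1)!}{\lambda^d\,b!}.
\]
The function $\ell_u$ is piecewise $C^d$, with breaks only at $u$ and, if $u<0$, at $0$. At $t=u$ it vanishes to order $d-1$, so this break contributes only a multiple of $\delta_u$ to $\cD\ell_u$.

For $u=-x<0$, let $[\ell_u^{(q)}]$ be the jump of the $q$-th derivative at $0$, where $q<d$. It is a polynomial in $\Delta(x)$ of degree at most $d-1$, divisible by $\Delta^{d-1-q}$. Its coefficients are polynomials in $F(0)$ and in the one-sided derivatives of $f$ at $0$ of orders below $d$. The coefficient of $\Delta^{d-1-q}$ is
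\[
\frac{(d-1)!}{(d-1-q)!}\,\bar F(0)^{a-1}\big(f(0+)^{q+1}-f(0-)^{q+1}\big)
=\frac{(d-1)!}{(d-1-q)!}+\cO(\eps).
\]
The break at $0$ contributes $\sum_{r<d}B_r(x)\delta_0^{(r)}$, where $B_r=\sum_{q=0}^{d-1-r}\sigma_{r+1+q}[\ell_u^{(q)}]$. Consequently
\[
KB_r=\binom ni\sum_{l=r}^{d-1}\eta_{rl}\,\Delta^l,
\qquad \eta_{rl}=\cO(1),\qquad \eta_{rr}=\frac1{r!}+\cO(\eps),
\]
where the $\eta_{rl}$ are scalars depending on $y$.

After integration in $u$, the term with $\delta_0^{(r)}$ becomes $D^r[1_{\{x>0\}}\pi(-x)B_r(x)]$. It has no singular part, since $B_r(x)=O(x^r)$ at zero. Hence $\cD p$ is a multiple of $\delta_0$ plus the following function on $(0,\infty)$:
\begin{equation}\label{Dp}
\binom ni\eps^i\sum_{0\le r\le l<d}\eta_{rl}\,D^r(\pi_0y\Delta^l)+KI_-+KI_+ .
\end{equation}
Here $I_\pm(x)$ is the integral of $\pi(u)(\cD\ell_u)(u+x)$ over $\{u:\pm(u+x)>0\}$, with classical derivatives.

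The Laplace transform of $\cD g$ is
\[
\prod_{m=a}^b\frac{m+\xi/\lambda}{m+\xi}
=\lambda^{-d}+\Big(1-\frac1\lambda\Big)\sum_{m=a}^b\frac{m}{m+\xi}
\prod_{\substack{a\le l\le b\\ l\ne m}}\frac{l-m/\lambda}{l-m}.
\]
By the choice of $\lambda$ and $\Phi$, this means that
\begin{equation}\label{Dg}
\cD g=\lambda^{-d}\delta_0+\binom ni\eps^i\,\pi_0\,(1+O(\eps))\,1_{\{x>0\}},
\end{equation}
with the error measured in $\cX$.

\smallskip
\emph{Step 4. The error terms.} By (\ref{Delta}) and Leibniz's rule, $\pi_0^{-1}D^r(\pi_0y\Delta^l)$ is a sum, with coefficients in $C_b^\infty$, of terms
\[
\eps^q(\eps\theta\tilde h)^{l-q}\,y^{(k_0)}h^{(k_1)}\cdots h^{(k_q)},
\qquad \nu:=k_0+\dots+k_q\le r-q\le l-q .
\]
Attach to each derivative as many factors $\eps\theta$ as its order. This shows that the term is $\cO(\eps^{l-\nu})$ in $\cX$. The equality $\nu=l$ requires $q=0$ and $k_0=r=l$. Thus the only term that need not be $\cO(\eps)$ is $\tilde h^r(\eps\theta)^ry^{(r)}$. It occurs for $l=r$, with coefficient one.

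Expanding the power in $\ell_u$, we write $I_-$ as a linear combination of the integrals
\[
\int_{-\infty}^0(\pi F^l)(t-x)\;\cD\big[F^{d-1-l}\bar F^{a-1}f\big](t)\,dt,\qquad 0\le l<d .
\]
The first factor and its first $d$ derivatives in $x$ are $\cO(\eps^ie^{-ax})$. The second factor is $\cO(\eps e^{at/i})$. So $I_-/(\eps^i\pi_0)=\cO(\eps)$ in $\cX$.

Similarly, $I_+$ is a linear combination of the integrals
\[
\bar F(0)^m\int_{\mathbb R}\pi(u)\bar F(u)^{b-m}\,s_m(u+x)\,du,\qquad a\le m\le b,
\]
where $s_m=\cD(S^m)'$ on $(0,\infty)$ and $s_m=0$ elsewhere. Since $\cD e^{-m\lambda t}=0$, the function $s_m$ is smooth and vanishes for $t\le L$. For $t>L$, it and its first $d$ derivatives are bounded by $C_\eps t^{-2}e^{-at}$. The remaining factor and its Lipschitz constant in $y$ are at most $C_\eps e^{au}$ for all real $u$, uniformly in $L$. Therefore the norm and the Lipschitz constant of $I_+/(\eps^i\pi_0)$ in $\cX$ are at most $C_\eps/L$. We fix $L$ so that $C_\eps/L\le\eps$.

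\smallskip
\emph{Step 5. The fixed point.} Write $y=1+z$. By (\ref{Dp}), (\ref{Dg}) and Step 4, on $(0,\infty)$ we have
\[
\frac{\cD(p-g)}{\binom ni\eps^i\pi_0}=\cL z+\cN(z),\qquad
\cN(z)=\sum_{r=1}^{d-1}(\tilde h^r-1)\frac{(\eps\theta)^r}{r!}z^{(r)}+\cO(\eps).
\]
On the ball $\|z\|_\cY\le\sqrt\eps$, the map $\cN$ has norm at most $C\eps$ and Lipschitz constant at most $C\sqrt\eps$. For small $\eps$, the map $-\cL^{-1}\cN$ is thus a contraction of this ball into itself.

At its fixed point, $\cD(p-g)=c'\delta_0$ for some constant $c'$. Take Fourier transforms. Since $p$ and $g$ are probability densities, the value at zero gives $c'=0$, and then $p=g$. The two tails are read off from (\ref{ansatz1}). Finally, $f(t)=\bar F(0)\lambda e^{-\lambda t}$ on $(0,L)$, so Scheff\'e's lemma gives convergence in total variation as $\eps\downarrow0$. \hfill Q.E.D.

\medskip
In the second construction we prescribe the lower part of $F$ and solve for the hazard rate on $(0,\infty)$.

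\medskip
{\bf Theorem 2.} Let $1\le i<j\le n$. Let $\varphi$ be a $C^\infty$ c.d.f. on $\mathbb R$ with $\varphi(0)=1$. Suppose that, for some $\gamma>a/i$ and every $k\ge0$, $\varphi^{(k)}(u)=O(e^{\gamma u})$ as $u\to-\infty$. Then for all small $\eps>0$ there are an absolutely continuous solution $F$ and a constant $c>0$ such that
\[
F=\eps\varphi\ \text{ on }(-\infty,0],\qquad \bar F(t)\sim ce^{-t}\ \text{ as }t\to\infty .
\]
As $\eps\downarrow0$, these solutions tend in total variation to the standard exponential law.

\medskip
{\bf Proof:} Fix $\kappa\in(0,1)$ with $a+\kappa<i\gamma$, and write $\|\cdot\|_k$ for the norm of $C^k_\kappa$. For $\|v\|_1\le1/2$ define a c.d.f. by $F=\eps\varphi$ on $(-\infty,0]$ and
\[
\bar F(t)=(1-\eps)e^{-t-w(t)},\qquad w(t)=\int_0^tv,\qquad t\ge0 .
\]
Put $R=-\log\bar F$, and let $G$ be the c.d.f. of $g$. Let $\mu=i\binom niF^{i-1}\bar F^bf$ be the density of $Y_{(i,n)}$, and let $\mu_0$ be this density for $v=0$. Given $Y_{(i,n)}=u$, the spacing has the c.d.f. $x\mapsto G(R(u+x)-R(u))$. So $F$ is a solution if and only if $U_++U_-=0$ on $(0,\infty)$, where
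\[
U_\pm(x)=\frac1{g(x)}\int_{\{\pm u>0\}}\big[G(R(u+x)-R(u))-G(x)\big]\mu(u)\,du .
\]

\emph{Step 1. We show that $U_-(0+)=0$, and that $U_-'=\cO(\eps^i)$ in $C^k_\kappa$ for every $k$.} Write $1-G(t)=\sum_{m=a}^bc_me^{-mt}$ and $\mu_m=1_{(-\infty,0)}\,\mu\bar F^{-m}$. Then
\begin{equation}\label{Uminus}
g(x)U_-(x)=\sum_{m=a}^bc_m\Big[e^{-mx}\int_{-\infty}^0\mu-\int_{\mathbb R}\bar F(t)^m\mu_m(t-x)\,dt\Big].
\end{equation}
The functions $\mu_m$ do not depend on $v$. They are smooth on $\mathbb R$, because $\varphi'$ vanishes to infinite order at $0$. Each of them, and each of its derivatives, is bounded by $C\eps^ie^{i\gamma u}$.

Hence (\ref{Uminus}) is $\cO(\eps^i)$ in every $C^k[0,1]$. It is also $O(x^d)$ at zero, since $R$ is Lipschitz and $G(t)=O(t^d)$. The function $g(x)/x^{d-1}$ is smooth and positive on $[0,1]$. Taylor's formula with integral remainder now gives the claim on $[0,1]$.

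For $x\ge1$, put $q_a=(1-\eps)^ae^{-aw(\infty)}$ and $q_m=0$ for $m>a$. For all real $t$,
\[
\bar F(t)^m=q_me^{-at}+\cO(e^{-(a+\kappa)t}).
\]
Moreover, $\int|\mu_m^{(k)}(u)|e^{-(a+\kappa)u}du\le C\eps^i$. So (\ref{Uminus}) is the sum of $e^{-ax}$ times a scalar that is $\cO(\eps^i)$, and a function which, together with each of its derivatives, is $\cO(\eps^ie^{-(a+\kappa)x})$. The quotient $e^{-ax}/g(x)$ is bounded on $[1,\infty)$, and its derivatives are $O(e^{-x})$. This gives the claim on $[1,\infty)$.

\smallskip
\emph{Step 2. We show that $U_+(0+)=0$ and $U_+'=\cK v+\cN(v)$, where}
\[
\cK v(x)=\int_0^\infty v(u+x)\mu_0(u)\,du,\qquad \cN(0)=0,
\]
\begin{equation}\label{quad}
\|\cN(v)-\cN(\tilde v)\|_2\le C(\|v\|_1+\|\tilde v\|_1)\|v-\tilde v\|_1 .
\end{equation}
Note that (\ref{quad}) gains one derivative. For $u,x>0$ put
\[
z=w(u+x)-w(u),\qquad \tau=v(u+x),\qquad
Z=\frac z{e^x-1}=\rho(x)\int_0^1v(u+tx)\,dt,
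\]
where $\rho(x)=x/(e^x-1)$. By (\ref{g}),
\[
\frac{G(x+z)-G(x)}{g(x)}
=\int_0^ze^{-at}\Big(1+\frac{1-e^{-t}}{e^x-1}\Big)^{d-1}dt
=\sum_{l=0}^{d-1}\frac{z^{l+1}\Psi_l(z)}{(e^x-1)^l},
\]
with entire functions $\Psi_l$ and $\Psi_0(0)=1$. This is $O(x)$ uniformly in $u$, so $U_+(0+)=0$. Since $z_x=\tau$ and $e^xZ=Z+z$, its derivative in $x$ equals
\[
\sum_{l=0}^{d-1}Z^l\Big[\tau\big((l+1)\Psi_l(z)+z\Psi_l'(z)\big)-l(Z+z)\Psi_l(z)\Big]
=\tau+\tau\Lambda_1+Z\Lambda_2 .
\]
Here $\Lambda_1,\Lambda_2$ are entire functions of $(Z,z)$ that vanish at the origin. Thus
\[
\cN(v)=\int_0^\infty\big[(\mu-\mu_0+\mu\Lambda_1)\,\tau+\mu\Lambda_2\,Z\big]du .
\]
We have $\tau_x=\tau_u$ and $Z_x=Z_1+\partial_uZ_2$, where
\[
Z_1=\rho'(x)\int_0^1v(u+tx)\,dt,\qquad Z_2=\rho(x)\int_0^1t\,v(u+tx)\,dt .
\]
Therefore $\cN(v)$ and $\cN(v)'$ are finite sums of integrals $\int_0^\infty AB\,du$ and $\int_0^\infty AB_u\,du$ with the following properties.
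\begin{itemize}
\item $B$ is one of $\tau,Z,Z_1,Z_2$. It is linear in $v$ and of class $C^1$ in $(u,x)$, and $|B|+|\nabla B|\le C\|v\|_1e^{-\kappa x}$.
\item $A$ is of class $C^1$ in $(u,x)$, vanishes when $v=0$, and is $\cO(1)$ in the norm $\sup e^u(|A|+|\nabla A|)$.
\end{itemize}
Integrals of the first kind can be differentiated directly. For the second kind,
\[
\frac{d}{dx}\int_0^\infty AB_u\,du=\int_0^\infty(A_xB_u-A_uB_x)\,du-A(0,x)B_x(0,x).
\]
For smooth $B$ this is an integration by parts, and it extends to $B\in C^1$ by mollification. Both kinds of integral are thus bounded bilinear maps of $(A,B)$ into $C^1_\kappa$. This proves (\ref{quad}).

\smallskip
\emph{Step 3. The operator $\cK$ has a linear right inverse with}
\begin{equation}\label{Kinv}
\|\cK^{-1}h\|_1\le C\eps^{1-i}\|h\|_2,\qquad \|\cK^{-1}h\|_1\le C\|h\|_{i+1}.
\end{equation}
Take $v=0$, and suppose that exactly $l<i$ observations are negative. Then $Y_{(i,n)}$ is distributed as a sum of independent exponential r.v.s with rates $b+1,\dots,n-l$. Averaging over an exponential shift with rate $m$ inverts $1-D/m$. Hence, for $\omega\in C^{i+1}_\kappa(\mathbb R)$, on $[0,\infty)$ we have
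\[
\cK\prod_{m=b+1}^n\Big(1-\frac Dm\Big)\omega=P_\eps(-\eps D)\,\omega,
\]
where
\[
P_\eps(\xi)=\sum_{l=0}^{i-1}\binom nl(1-\eps)^{n-l}\prod_{m=n-l+1}^n\Big(\eps+\frac\xi m\Big)
\ \longrightarrow\ e_{i-1}(\xi).
\]
Let $\mathcal E$ be a linear extension operator from $[0,\infty)$ to $\mathbb R$ that is bounded on $C^k_\kappa$ for all $k\le i+1$. The usual reflection of finite order, followed by a cutoff, has this property. With $\cJ_\eps$ from Lemma 1 b), put
\[
\cK^{-1}h=\prod_{m=b+1}^n\Big(1-\frac Dm\Big)\cJ_\eps\mathcal Eh\quad\text{on }[0,\infty).
\]
The product has order $i$. Lemma 1 with $k=2$ and $r\le i-1$ gives the first bound in (\ref{Kinv}). With $k=i+1$ and $r=0$ it gives the second.

\smallskip
\emph{Step 4. The fixed point.} On the ball $\|v\|_1\le\eps^{i-1/2}$ consider the map
\[
v\longmapsto-\cK^{-1}\cN(v)-\cK^{-1}U_-' .
\]
Use the first bound in (\ref{Kinv}) for the first term, and the second bound for the second term. The map then has norm at most $C\eps^i$ and Lipschitz constant at most $C\sqrt\eps$. For small $\eps$ it has a fixed point. There $(U_++U_-)'=0$ and $(U_++U_-)(0+)=0$, so $F$ is a solution. The remaining assertions hold because $w(\infty)$ is finite and $\|v\|_1\to0$. \hfill Q.E.D.

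\section{PARETO CASE}

Denote by $\cM_\alpha(i,j,n)$ the class of positive r.v.s $X$ for which $X_{(j,n)}/X_{(i,n)}$ has the same law as under $Par(\alpha,\delta)$. No regularity of $X$ is assumed. Define the upper and lower tail exponents by
\[
\beta(X)=\liminf_{x\to\infty}\frac{-\log P(X>x)}{\log x}\in[0,\infty],
\qquad \gamma(X)=\beta(1/X).
\]
If $P(X>x)$ is regularly varying with index $-\beta$, then $\beta(X)=\beta$. The next theorem shows that the two constructions exhaust the possible exponents.

\medskip
{\bf Theorem 3.} Let $1\le i<j\le n$ and $\alpha>0$.
\begin{description}
\item[i)] A pair $(\beta,\gamma)\in[0,\infty]^2$ equals $(\beta(X),\gamma(X))$ for some $X\in\cM_\alpha(i,j,n)$ if and only if
\[
\min\{(n-j+1)\beta,\ i\gamma\}=(n-j+1)\alpha .
\]
\item[ii)] The class $\cM_\alpha(i,j,n)$ contains a r.v. with regularly varying tail of index $-\beta$ if and only if $\beta\ge\alpha$. For $\beta>\alpha$ one can have $P(X>x)=cx^{-\beta}$ for all large $x$.
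\item[iii)] The class contains a bounded r.v. It also contains a non-Pareto r.v. $X\ge1$ with $P(X>x)\sim cx^{-\alpha}$.
\end{description}

{\bf Proof:} Replacing $X$ by $X^\alpha$, we may take $\alpha=1$. Let $W=Y_{(j,n)}-Y_{(i,n)}$. For a solution, $P(W>x)\asymp e^{-ax}$ as $x\to\infty$.

{\bf i)} Choose $t$ with $p=P(|Y|\le t)>0$. For $x>0$,
\[
P(W>x)\ge p^{n-a}P(Y>x+t)^a,\qquad P(W>x)\ge p^{n-i}P(Y<-x-t)^i .
\]
Hence $\min\{a\beta,i\gamma\}\ge a$. Suppose that $\min\{a\beta,i\gamma\}>r>a$ for some $r$. We have
\[
e^{rW}\le\sum_{I,J}\exp\big(r\min_{l\in J}Y_l\big)\exp\big(-r\max_{l\in I}Y_l\big),
\]
where the sum is over disjoint sets of indices with $|I|=i$ and $|J|=a$. In each term the two factors are independent and integrable. So $\mathbb Ee^{rW}<\infty$, which is a contradiction. This proves necessity.

For sufficiency, apply Theorem 1 with $T(t)=t^{-2}e^{-t}$, with $T(t)=e^{-\beta t}$ for $\beta>1$, and with $T\equiv0$. This gives all pairs $(\beta,a/i)$ with $1\le\beta\le\infty$. Then apply Theorem 2 with $\varphi(u)=e^{\gamma u}$ for $u\le-1$, or with $\varphi(u)=0$ for $u\le-1$. This gives all pairs $(1,\gamma)$ with $a/i<\gamma\le\infty$.

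{\bf ii)} Necessity follows from i). For $\beta>1$ take $T(t)=e^{-\beta t}$ in Theorem 1. For $\beta=1$ use Theorem 2.

{\bf iii)} For the first example take $T\equiv0$. For the second take $\varphi=0$ on $(-\infty,-1]$ and $X=e^{Y+1}$. This r.v. is not Pareto, because $F(0)=\eps>0$ while $f(0-)=0$. \hfill Q.E.D.

\medskip
For the last example, $\log X$ is a non-exponential lifetime whose $(i,j)$ spacing has the same law as in an exponential sample. So Rossberg's phenomenon occurs for all ranks and all sample sizes. We next return to the estimators of \cite{JS}.

\medskip
{\bf Corollary 1.} Fix $k\ge1$, $s\ge2$ and $0<\alpha<\beta<\infty$. There is a r.v. $X$, depending on these parameters, with $P(X>x)=cx^{-\beta}$ for all large $x$, for which $Q_{k,s}$ has exactly its $Par(\alpha,\delta)$ law. In particular $\mathbb EQ_{k,s}=1/\alpha$. No such r.v. exists when $\beta<\alpha$.

\medskip
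{\bf Proof:} Apply Theorem 3 ii) with $i=k$, $j=ks$ and $n=(s+1)k-1$. \hfill Q.E.D.

\medskip
Suppose now that many samples of size $n$ are available, each with its own unknown scale, and that only the order statistics of ranks $i$ and $j$ are recorded. The procedures invariant under these scales are the functions of the ratios. Their worst-case error does not tend to zero as the number of samples grows.

\medskip
{\bf Corollary 2.} Fix $1\le i<j\le n$ and $0<\alpha_0<\alpha_1<\infty$. There are parent laws $P_0,P_1$, with tails equal to $c_lx^{-\alpha_l}$ for large $x$, such that the following holds. For every $N$, and every estimator $\hat\alpha$ based on $N$ independent copies of $X_{(j,n)}/X_{(i,n)}$,
\[
\max_{l=0,1}P_l\Big(|\hat\alpha-\alpha_l|\ge\frac{\alpha_1-\alpha_0}2\Big)\ge\frac12 .
\]

{\bf Proof:} Take $P_0=Par(\alpha_0,1)$, and take $P_1$ from Theorem 3 ii) with $\alpha=\alpha_0$ and $\beta=\alpha_1$. Then $\hat\alpha$ has the same law under both. The two events $\{|\hat\alpha-\alpha_l|<(\alpha_1-\alpha_0)/2\}$ are disjoint, so one of them has probability at most $1/2$. \hfill Q.E.D.

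\medskip
The constructions cannot be extended to arbitrary pairs of ratios. The proof below uses the behaviour of a spacing near zero, a device applied to a different equation in \cite{RR}.

\medskip
{\bf Theorem 4.} Let $2\le i<j\le n$. If $X\in\cM_\alpha(i-1,i,n)\cap\cM_\alpha(i,j,n)$, then $X\in Par(\alpha,\delta)$ for some $\delta>0$. Thus, for $n\ge3$, the least number of ratios whose marginal laws characterize $Par(\alpha,\delta)$ up to scale is two.

\medskip
{\bf Proof:} Write $Y_l=\Gamma(E_l)$, where the $E_l$ are independent standard exponential r.v.s and $\Gamma(t)=F^{\leftarrow}(1-e^{-t})$. The function $\Gamma$ is nondecreasing; let $q$ be its almost everywhere derivative. Put $A=E_{(i,n)}$, and denote its density by $f_A$. The r.v. $B=E_{(j,n)}-A$ is independent of $A$ and has density $g$.

We have $P(E_{(i-1,n)}\le t<A)=f_A(t)/(b+1)$. By the first assumption, $\mathbb E(Y_{(i,n)}-Y_{(i-1,n)})=1/(b+1)$. Therefore
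\begin{equation}\label{mean}
1=\int_{(0,\infty)}f_A\,d\Gamma\ \ge\ \mathbb E\,q(A).
\end{equation}
As $x\downarrow0$, $P(B\le x)$ is asymptotic to a positive multiple of $x^d$. So wherever $\Gamma$ is differentiable,
\[
\liminf_{x\downarrow0}\frac{P(\Gamma(t+B)-\Gamma(t)\le x)}{P(B\le x)}\ge q(t)^{-d},
\]
with $0^{-d}=\infty$. By the second assumption, this quotient has integral $1$ against $f_A(t)\,dt$. Fatou's lemma gives $\mathbb E\,q(A)^{-d}\le1$.

Now $d\cdot q+q^{-d}\ge d+1$, with equality only at $q=1$. Hence $q=1$ almost everywhere. Equality then holds in (\ref{mean}), so $\Gamma$ has no singular part. Thus $\Gamma(t)-t$ is constant and $X$ is Pareto. One ratio never suffices, by Theorem 3. \hfill Q.E.D.

\medskip
{\it An explicit example}

\smallskip
For adjacent ranks, $j=i+1$, the parents in Theorem 3 ii) can be written in closed form. Take any $\eps\in(0,1)$, let $N$ be binomial with parameters $n$ and $\eps$, and put
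\[
\lambda=1+\frac{P(N=i)}{P(N<i)},\qquad
F(u)=\begin{cases}\eps e^{au/i},&u\le0,\\ 1-(1-\eps)e^{-\lambda u},&u>0.\end{cases}
\]
Here $P(W>x)=\binom ni\int\bar F(u+x)^a\,dF^i(u)$. The ranges $u<-x$, $-x<u<0$ and $u>0$ contribute, respectively,
\[
\text{const}\cdot e^{-ax},\qquad
P(N=i)\,\frac{e^{-ax}-e^{-a\lambda x}}{\lambda-1},\qquad
P(N<i)\,e^{-a\lambda x}.
\]
The terms with $e^{-a\lambda x}$ cancel, and the value at $x=0$ gives $P(W>x)=e^{-ax}$. The r.v. $X=e^{Y/\alpha}$ has upper tail exponent $\lambda\alpha$, and $\lambda$ runs through $(1,\infty)$ as $\eps$ runs through $(0,1)$. For instance, with $n=2$ and $\eps=1/3$, the estimator $Q_{1,2}$ has its $Par(\alpha,\delta)$ law although the true exponent is $2\alpha$.

\section{CONCLUSIONS}

For every choice of ranks and sample size, the exact distribution theory of \cite{JS} holds for many non-Pareto parents. Among parents with regularly varying tails, the Pareto law of one ratio implies that the upper tail exponent is at least $\alpha$, and every such exponent occurs. Reading $\alpha$ as the tail exponent therefore needs more information, which a suitable second ratio can supply.

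Our parents depend on $(i,j,n)$, so they do not conflict with the limit theorems of \cite{JS}, where the parent is fixed and $k\to\infty$. For $j>i+1$ they are obtained as limits of contractions, and we have no closed form for them. We have not determined which pairs of ratios, other than those in Theorem 4, characterize the Pareto distribution.

\end{document}
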